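\documentclass[11pt]{article}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\err}{\operatorname{err}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\Large\bf A Cubic-Rate Bound for Nonlinear Gaussian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
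Expand a Gaussian vector in an orthonormal basis and keep the $d$ largest coefficients of each sample. Mallat and Zeitouni conjectured that the expected retained energy is maximized by the Karhunen--Lo\`eve (KL) basis, the basis found by principal component analysis. Gao, Ji and Liu recently proved this up to a factor $1+O(d^{-1/2})$. We improve the factor to $1+O(d^{-3})$, uniformly over all dimensions and all covariance matrices. We also show that no better rate can be obtained short of the conjecture itself: a factor $1+o(d^{-3})$ would imply exact optimality of the KL basis for every $d$. The proof compares dependent Gaussian level sets with independent ones by counting polynomials on a grid. This reduces the problem to a one-dimensional inequality, whose failures we control by slightly enlarging the covariance in the spectral order.
\end{abstract}

\section{Introduction}

Among all subspaces of dimension $d$, the one spanned by the leading eigenvectors of the covariance captures the most energy of a centered random vector. This is the guarantee behind principal component analysis (PCA), and it concerns a subspace fixed before any sample is seen. Transform coding works differently. Only the basis is fixed in advance, and the encoder keeps whichever $d$ coefficients of the sample turn out to be largest \citep{DeVore1998}.

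For Gaussian data, one expects the eigenbasis of the covariance, called the Karhunen--Lo\`eve basis, to be the best choice for this rule too. The question was posed by Mallat and Zeitouni, and it appears as Open Problem~1.1 of \citet{Bandeira2016}. We state it in terms of retained energy. Write $x^2$ for the vector of squared coordinates of $x$, and $\Top_d(y)$ for the sum of the $d$ largest coordinates of $y$.

\begin{conjecture}[\citealp{MallatZeitouni2011}]
\label{conj:mz}
If $X$ is a centered Gaussian vector in $\RR^p$ with independent coordinates, $U\in O(p)$ and $1\le d<p$, then
\[
  \E\Top_d\bigl((UX)^2\bigr)\le \E\Top_d(X^2).
\]
\end{conjecture}

Let $\alpha_d\ge1$ be the supremum of the ratio of the left side to the right side, over all $p$, $U$ and $X\ne0$. The conjecture says that $\alpha_d=1$ for every $d$.

\paragraph{Prior work and obstacles.}
\citet{MallatZeitouni2011} showed that $\alpha_1=1$. They first replace the coordinates of $UX$ by independent ones with the same variances and then apply majorization. An example of van Handel, recorded in their note, shows that the replacement can lower the retained energy when $p=3$ and $d=2$. \citet{LitvakTikhomirov2018} proved that the Karhunen--Lo\`eve basis minimizes the discarded energy up to a universal constant factor.

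The closest earlier work is that of \citet{GaoJiLiu2026}, who obtained
\[
  \alpha_d\le\Bigl(1-e^{-d}\frac{d^d}{d!}\Bigr)^{-1}
  =1+\frac1{\sqrt{2\pi d}}+O(d^{-1}).
\]
We know of no better bound on $\alpha_d$ in the literature. They dominate every basis by a relaxation with a deterministic threshold, and compare the relaxation with the Karhunen--Lo\`eve basis level by level, using the correlation gap of the uniform matroid. The relaxation sees only one-dimensional marginals. For white noise in dimension $2d$ it already overshoots by a factor $1+\Omega(1/d)$, as we check at the end of the paper. So no analysis of that relaxation can give a rate faster than $1/d$.

\paragraph{Our result and proof sketch.}
Theorem~\ref{thm:main} gives $\alpha_d\le1+O(d^{-3})$, that is,
\[
  \E\Top_d\bigl((UX)^2\bigr)\le\bigl(1+O(d^{-3})\bigr)\,\E\Top_d(X^2),
\]
with no assumption on the dimension or the spectrum. Theorem~\ref{thm:sharp} shows that a single counterexample to Conjecture~\ref{conj:mz} would force $\alpha_d\ge1+\Omega(d^{-3})$. Hence either the conjecture is true, or $\alpha_d-1$ has order exactly $d^{-3}$.

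Following \citet{GaoJiLiu2026}, we write the retained energy as an integral over levels $t$ of the number of squared coordinates above $t$, capped at $d$. Let $\tau$ be the level at which this number has mean $d$ in the Karhunen--Lo\`eve basis, and let $v$ be its variance there. We prove that a rotation gains at most $O(\tau e^{-v^{1/5}/40})$, while the retained energy is $\Omega(\tau d^3/v^2)$. The quotient is $O(d^{-3})$ for every value of $v$.

The first estimate is the main task. When $v$ is large, marginal bounds are nearly exact outside a narrow window of levels around $\tau$. Inside the window we use the joint law. We write the rotated vector as $Hz$, with $H$ positive semidefinite and $z$ standard Gaussian. As $z_j$ varies, $|(Hz)_j|$ is ordered in the same way as $z^\top Hz$, a function that does not depend on $j$. A dimension count turns this common order into a comparison with independent events, at the price of one error term per coordinate. That term depends only on the spectral measure of $H$ at the coordinate. It can be positive only if the measure has mass sufficiently far below its mean, and we deal with such mass by enlarging $H$.

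Several of these tools have classical sources. The use of a quadratic form to control all the coordinates $|(Hz)_j|$ comes from the plank theorems of \citet{Bang1951} and \citet{Ball1991}. The dimension count adapts the linear-algebraic and polynomial methods of bootstrap percolation \citep{BaloghEtAl2012,BalisterEtAl2018,HambardzumyanEtAl2020}. The enlarged matrix is a maximum in the spectral order of \citet{Olson1971}.

\paragraph{Discussion.}
We do not prove Conjecture~\ref{conj:mz}. Our constant is also very large, so the explicit bound of \citet{GaoJiLiu2026} remains better for moderate $d$. What the two theorems settle is the rate: any further improvement of it, even along a subsequence of values of $d$, is equivalent to the conjecture.

\section{Preliminaries}

Let $g\sim N(0,\Sigma)$ in $\RR^p$, where $\Sigma$ has rank $r$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. The letters $G,Z,Z_1,Z_2,\dots$ denote independent standard Gaussians, and $\mathbf Z=(Z_1,\dots,Z_p)$. As in \citet{GaoJiLiu2026}, set
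\[
  \OPT_d(\Sigma)\coloneqq\sup_{V\in O(p)}\E\Top_d\bigl((V^\top g)^2\bigr),
  \qquad
  \KL_d(\Sigma)\coloneqq\E\Top_d(\lambda_1Z_1^2,\dots,\lambda_pZ_p^2).
\]
Thus $\KL_d\le\OPT_d$, and $\alpha_d$ is the supremum of $\OPT_d/\KL_d$. We write $x_+=\max(x,0)$, and $\nu(\phi)=\int\phi\,d\nu$ for a measure $\nu$.

\paragraph{Gaussian tails.}
Let $\varphi$ be the density of $Z$, let $S(x)=\PP(|Z|>x)$, and let $\beta(x)=\E[Z^2\one_{|Z|>x}]$. We use Mills' inequalities and their integrated form: for $0<x\le y$,
\begin{equation}
\label{eq:mills}
  x\le\frac{2\varphi(x)}{S(x)}\le x+\frac1x,
  \qquad
  e^{(y^2-x^2)/2}\le\frac{S(x)}{S(y)}\le\frac yx\,e^{(y^2-x^2)/2}.
\end{equation}
By the one-dimensional case of the inequality of \citet{Anderson1955}, for $h\ge0$ and $t>0$,
\begin{equation}
\label{eq:anderson}
  \PP\bigl((hZ+\mu)^2>t\bigr)\text{ is non-decreasing in }|\mu|.
\end{equation}
For $t>0$ and $\sigma\ge0$, define
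\[
  f_t(\sigma)\coloneqq\E(\sigma^2Z^2-t)_+=\int_t^\infty\PP(\sigma^2Z^2>y)\,dy .
\]
For $\sigma>0$ and $x=\sqrt t/\sigma$, direct differentiation gives
\begin{equation}
\label{eq:derivatives}
  f_t'(\sigma)=2\sigma\beta(x),\qquad
  f_t''(\sigma)=2\beta(x)+4x^3\varphi(x),\qquad
  \Bigl(\frac{f_t(\sigma)}{\sigma}\Bigr)'=\beta(x)+x^2S(x).
\end{equation}
Since $f_t(\sigma)=\sigma^2\int_x^\infty2yS(y)\,dy$, the first part of \eqref{eq:mills} also gives
\begin{equation}
\label{eq:fsize}
  \frac{2\sigma^2S(x)}{1+x^{-2}}\le f_t(\sigma)\le2\sigma^2S(x).
\end{equation}

\paragraph{Independent level sets.}
For a finite list $u$ of numbers in $[0,1]$, let $F(u)\coloneqq\E\min(d,\sum_iI_i)$, where the $I_i$ are independent Bernoulli variables with means $u_i$. The function $F$ is symmetric and affine in each variable. Its partial derivative
\[
  \partial_jF(u)=\PP\Bigl(\sum_{i\ne j}I_i<d\Bigr)\in[0,1]
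\]
is non-increasing in every variable. Moreover $\partial_iF-\partial_jF=(u_i-u_j)\PP(\sum_{l\ne i,j}I_l=d-1)$, so $F$ is Schur-convex; compare \citet{Hoeffding1956}. In other words,
\begin{equation}
\label{eq:schur}
  F(Pu)\le F(u)\qquad\text{for every doubly stochastic matrix }P.
\end{equation}

For $t>0$, put $N_t=\#\{i:\lambda_iZ_i^2>t\}$ and
\[
  q_i(t)=\PP(\lambda_iZ^2>t),\qquad
  m(t)=\sum_iq_i(t),\qquad
  v(t)=\sum_iq_i(t)\bigl(1-q_i(t)\bigr).
\]
Then $N_t$ has mean $m(t)$ and variance $v(t)$. The layer-cake formula
\begin{equation}
\label{eq:layer}
  \Top_d(y)=\int_0^\infty\min\bigl(d,\#\{i:y_i>t\}\bigr)\,dt,\qquad y\in\RR_+^p,
\end{equation}
shows that $\KL_d(\Sigma)=\int_0^\infty F(q(t))\,dt$. If $r>d$, then $m$ decreases strictly and continuously from $r$ to $0$, and we define $\tau>0$ and $v>0$ by
\[
  m(\tau)=d,\qquad v\coloneqq v(\tau).
\]
If a sum of independent Bernoulli variables has an integer mean, that mean is a median \citep{JogdeoSamuels1968}. Hence
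\begin{equation}
\label{eq:median}
  \PP(N_t>d)\le\tfrac12\qquad\text{for }t\ge\tau.
\end{equation}

\section{Main Theorem and Its Proof}

\begin{theorem}[Cubic-rate bound for nonlinear Gaussian PCA]
\label{thm:main}
There is an absolute constant $C$ such that, for all $1\le d\le p$ and every $p\times p$ covariance matrix $\Sigma$,
\[
  \KL_d(\Sigma)\le\OPT_d(\Sigma)\le\Bigl(1+\frac C{d^3}\Bigr)\KL_d(\Sigma).
\]
More precisely, there is an absolute constant $C_0$ such that, whenever $r>d$,
\begin{equation}
\label{eq:two}
  \OPT_d(\Sigma)-\KL_d(\Sigma)\le C_0\,\tau\,e^{-v^{1/5}/40}
  \qquad\text{and}\qquad
  \KL_d(\Sigma)\ge\frac{\tau d^3}{128\,v^2}.
\end{equation}
\end{theorem}

\begin{theorem}[Optimality of the exponent]
\label{thm:sharp}
If Conjecture~\ref{conj:mz} fails for some $d_0$, then there is $c>0$ such that $\alpha_d\ge1+c\,d^{-3}$ for all $d>d_0$. Consequently, the conjecture holds if and only if $\liminf_{d\to\infty}d^3(\alpha_d-1)=0$.
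\end{theorem}

The proof of Theorem~\ref{thm:main} passes through a relaxation that agrees with the Karhunen--Lo\`eve integrand on a window of levels. For $0<a\le b$, define
\[
  \W_{a,b}(\lambda)\coloneqq da+\int_a^bF(q(t))\,dt+\int_b^\infty m(t)\,dt .
\]
This makes sense for a list $\lambda$ of any length. When the window is a single point, we recover the threshold bound of \citet{GaoJiLiu2026}:
\begin{equation}
\label{eq:gjl}
  \OPT_d(\Sigma)\le da+\sum_if_a(\sqrt{\lambda_i})=\W_{a,a}(\lambda).
\end{equation}
Indeed, $\Top_d(y)\le da+\sum_j(y_j-a)_+$, the function $y\mapsto f_a(\sqrt y)$ is convex, and the variances in any basis are a doubly stochastic image of $\lambda$. Sections~\ref{sec:poly}--\ref{sec:raise} extend \eqref{eq:gjl} to windows of small relative width $\delta$, with an error exponentially small in $\delta^{-1/2}$. Section~\ref{sec:outside} compares $\W_{a,b}$ with $\KL_d$.

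\subsection{A polynomial bound for dependent level sets}
\label{sec:poly}

A \emph{$j$-line} in the grid $\{1,\dots,M\}^p$ is a set of $M$ points that agree outside coordinate $j$.

\begin{lemma}[Ordered grids]
\label{lem:grid}
Fix a total order on $\{1,\dots,M\}^p$ and integers $0\le n_1,\dots,n_p\le M$. Let $J(x)$ be the set of $j$ such that $x$ is among the $n_j$ largest points of its $j$-line. Then
\[
  M^{-p}\sum_x\min\bigl(d,|J(x)|\bigr)\le F\Bigl(\frac{n_1}M,\dots,\frac{n_p}M\Bigr).
\]
\end{lemma}

\begin{proof}
Choose $\xi_1,\dots,\xi_p\in\RR^d$ so that any $d$ or fewer of them are linearly independent. Let $\mathcal P_j$ be the space of real functions on the grid whose restriction to every $j$-line is a polynomial in $x_j$ of degree less than $n_j$. Consider the space $\mathcal V=\sum_j\mathcal P_j\,\xi_j$ of $\RR^d$-valued functions.

The monomials $x^k$ with $k\in\{0,\dots,M-1\}^p$ form a basis of the functions on the grid, and those with $k_j<n_j$ span $\mathcal P_j$. Therefore $\mathcal V=\bigoplus_kx^k\operatorname{span}\{\xi_j:k_j<n_j\}$, and
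\[
  \dim\mathcal V=\sum_k\min\bigl(d,\#\{j:k_j<n_j\}\bigr)=M^pF(n_1/M,\dots,n_p/M).
\]

If $j\in J(x)$, then at most $n_j-1$ points of the $j$-line through $x$ are larger than $x$. By interpolation, there is $\phi_{x,j}\in\mathcal P_j$ that equals $1$ at $x$, vanishes at those larger points, and vanishes off the line. In particular, it vanishes at every grid point larger than $x$.

For each $x$, select $\min(d,|J(x)|)$ indices $j\in J(x)$. The selected functions $\phi_{x,j}\xi_j\in\mathcal V$ are linearly independent. To see this, take a nontrivial linear relation and evaluate it at the largest $x$ that carries a nonzero coefficient. The result would be a nontrivial relation among at most $d$ of the $\xi_j$. Hence $\sum_x\min(d,|J(x)|)\le\dim\mathcal V$.
\end{proof}

For a symmetric positive semidefinite $p\times p$ matrix $H$, write
\[
  h_j=H_{jj},\qquad s_j^2=\sum_{i\ne j}H_{ji}^2,\qquad
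  Q_j(t,x)=\PP\bigl((h_jZ+s_jx)^2>t\bigr).
\]

\begin{lemma}[Dependent Gaussian level sets]
\label{lem:level}
Let $X=H\mathbf Z$. For every $t>0$ and $u\in[0,1]^p$,
\[
  \E\min\bigl(d,\#\{j:X_j^2>t\}\bigr)\le F(u)+\sum_{j=1}^p\E\bigl(Q_j(t,G)-u_j\bigr)_+ .
\]
\end{lemma}

\begin{proof}
Split $\RR$ into $M$ intervals of equal Gaussian measure, and round each $Z_i$ to the Gaussian median of its interval. The rounded vector $\mathbf Z^M$ is uniform on a product set, which we identify with $\{1,\dots,M\}^p$. Order its points $z$ by the value of $z^\top Hz$, breaking ties arbitrarily, and set $n_j=\lfloor Mu_j\rfloor$.

If $h_j=0$, then row $j$ of $H$ vanishes, and $(Hz)_j^2>t$ never holds. If $h_j>0$, then $z^\top Hz-(Hz)_j^2/h_j$ does not depend on $z_j$. In both cases, the points of a $j$-line with $(Hz)_j^2>t$ are larger than all its other points. Let $Q_j^M(z)$ be their proportion on the $j$-line through $z$. Those among them with $j\notin J(\cdot)$ make up a proportion $(Q_j^M(z)-n_j/M)_+$ of the line. Since $\min(d,|A|)\le\min(d,|J|)+|A\setminus J|$ for any sets $A$ and $J$, Lemma~\ref{lem:grid} yields
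\[
  \E\min\bigl(d,\#\{j:(H\mathbf Z^M)_j^2>t\}\bigr)
  \le F(n/M)+\sum_j\E\bigl(Q_j^M(\mathbf Z^M)-n_j/M\bigr)_+ .
\]
When $h_j>0$, the proportion $Q_j^M(z)$ is within $2/M$ of the continuous function $\mu\mapsto\PP((h_jZ+\mu)^2>t)$, evaluated at $\mu=\sum_{i\ne j}H_{ji}z_i$. Also $\mathbf Z^M\to\mathbf Z$ almost surely, $\PP(X_j^2=t)=0$, and $\sum_{i\ne j}H_{ji}Z_i$ has the law of $s_jG$. The lemma follows by bounded convergence as $M\to\infty$.
\end{proof}

\subsection{Reduction to one dimension}

Write $H=U\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_p})U^\top$ with $U\in O(p)$. The \emph{spectral measure} $\nu_j$ of $H$ at coordinate $j$ puts mass $U_{ji}^2$ at $\sqrt{\lambda_i}$ for each $i$. Thus $\nu_j(\phi)=\phi(H)_{jj}$. In particular, $\nu_j$ has mean $h_j$ and variance $s_j^2$.

Fix $0<a<b$. For a finitely supported probability measure $\nu$ on $[0,\infty)$ with mean $h$ and variance $s^2$, define
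\[
  \psi_t(\mu)\coloneqq\E\bigl((hZ+\mu)^2-t\bigr)_+,
  \qquad
  \err(\nu)\coloneqq\E\max_{a\le t\le b}\bigl[\psi_t(sG)-\nu(f_t)\bigr].
\]
This error may be negative.

\begin{lemma}[One error term per coordinate]
\label{lem:reduction}
We have $\E\Top_d((H\mathbf Z)^2)\le\W_{a,b}(\lambda)+\sum_j\err(\nu_j)$.
\end{lemma}

\begin{proof}
Let $X=H\mathbf Z$ and $\bar q_j(t)=\sum_iU_{ji}^2q_i(t)$. Then $\sum_j\bar q_j(t)=m(t)$, and $F(\bar q(t))\le F(q(t))$ by \eqref{eq:schur}.

We choose the vector $u$ in Lemma~\ref{lem:level} one coordinate at a time. For $j=1,\dots,p$, define $\pi_j(t)\in[0,1]$, $x_j(t)\in[0,\infty]$ and $u_j(t)\in[0,1]$ by
\[
  \pi_j=\partial_jF(u_1,\dots,u_{j-1},\bar q_j,\dots,\bar q_p),
  \qquad S(x_j)=\pi_j,
  \qquad u_j(t)=Q_j(t,x_j(t)),
\]
where $Q_j(t,\infty)$ is understood as a limit. If $u_1,\dots,u_{j-1}$ are non-increasing in $t$, then $\pi_j$ is non-decreasing. So $x_j$ is non-increasing, and by \eqref{eq:anderson} so is $u_j$. By induction, this holds for all $j$.

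Telescoping gives $F(u)=F(\bar q)+\sum_j\pi_j(u_j-\bar q_j)$. By \eqref{eq:anderson},
\[
  \bigl(Q_j(t,G)-u_j\bigr)_+=\bigl(Q_j(t,G)-u_j\bigr)\one_{|G|>x_j},
\]
and the indicator has mean $\pi_j$. The terms $\pi_ju_j$ therefore cancel, and Lemma~\ref{lem:level} gives
\[
  \E\min\bigl(d,\#\{j:X_j^2>t\}\bigr)
  \le F(q(t))+\sum_j\E\Bigl[\bigl(Q_j(t,G)-\bar q_j(t)\bigr)\one_{|G|>x_j(t)}\Bigr].
\]
We use this for $a\le t\le b$. For $t<a$ we bound the left side by $d$. For $t>b$ we bound it by
\[
  \sum_j\PP(X_j^2>t)=m(t)+\sum_j\E\bigl[Q_j(t,G)-\bar q_j(t)\bigr].
\]
Since $x_j$ is non-increasing, the set $\{t\in[a,b]:|G|>x_j(t)\}\cup(b,\infty)$ is a half-line. Let $T_j\in[a,b]$ be its left endpoint, which depends on $G$. Integrating over $t$ with \eqref{eq:layer} and Fubini's theorem, we obtain
\[
  \E\Top_d(X^2)\le\W_{a,b}(\lambda)+\sum_j\E\int_{T_j}^\infty\bigl(Q_j(t,G)-\bar q_j(t)\bigr)\,dt .
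\]
The $j$th integral equals $\psi_{T_j}(s_jG)-\nu_j(f_{T_j})$, with $\psi$ formed from $\nu_j$. Its expectation is at most $\err(\nu_j)$.
\end{proof}

\subsection{The one-dimensional error}

Let $\nu$, $h$ and $s$ be as above, and put $\rho^2=h^2+s^2$. Since $hZ+sG\sim N(0,\rho^2)$, we have $\E\psi_t(sG)=f_t(\rho)$. Both $\psi_t$ and $f_t$ are non-increasing in $t$, so
\begin{equation}
\label{eq:crude}
  \err(\nu)\le f_a(\rho)-\nu(f_b).
\end{equation}

We need two facts about the shape of $f_t$. Both follow from \eqref{eq:derivatives}. First, the $x$-derivative of $2\beta(x)+4x^3\varphi(x)$ is $4x^2(2-x^2)\varphi(x)$. So, as $\sigma$ grows, $f_t''$ first increases and then decreases to its limit $2$. Hence
\begin{equation}
\label{eq:unimodal}
  f_t''(\sigma)\ge\min\bigl(f_t''(\sigma_0),2\bigr)\qquad\text{for }\sigma\ge\sigma_0>0.
\end{equation}
Second, the $x$-derivative of $\beta(x)+x^2S(x)$ is $2x(S(x)-2x\varphi(x))$, and $S(x)/(x\varphi(x))$ decreases strictly from $\infty$ to $0$. So $(f_t(\sigma)/\sigma)'$ first increases from $0$ and then decreases strictly to $1$. It takes the value $1$ at a single point $\sigma_*(t)$, which lies on the increasing part. In particular,
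\[
  \kappa_t(\sigma)\coloneqq\min\bigl\{1,(f_t(\sigma)/\sigma)'\bigr\}
\]
is continuous and non-decreasing, and equals $1$ exactly when $\sigma\ge\sigma_*(t)$.

\begin{lemma}[Two-moment bound]
\label{lem:moment}
If $h>0$, then $\nu(f_t)\ge f_t(h)+\int_{h^2}^{\rho^2}\kappa_t(y/h)\,dy$ for every $t>0$.
\end{lemma}

\begin{proof}
The function $K(\sigma)=\int_0^\sigma\kappa_t$ is convex. We claim that $f_t(\sigma)-\sigma K(\sigma)$ is convex too. It is continuously differentiable, vanishes on $[0,\sigma_*]$, and has second derivative $f_t''-2$ beyond $\sigma_*$. At $\sigma_*$ we have $f_t''=2(f_t/\sigma)'+\sigma(f_t/\sigma)''\ge2$, so the claim follows from \eqref{eq:unimodal}.

Apply Jensen's inequality to $f_t-\sigma K$ under $\nu$. Apply it also to $K$ under the probability measure $\sigma\,d\nu(\sigma)/h$, which has mean $\rho^2/h$. Together these give $\nu(f_t)\ge f_t(h)-hK(h)+hK(\rho^2/h)$, which is the stated bound.
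\end{proof}

\begin{lemma}[Three cases with no error]
\label{lem:cases}
Let $b=(1+\delta)a$ with $0<\delta\le10^{-4}$. Then $\err(\nu)\le0$ under any one of the following conditions:
\begin{enumerate}
\item[(i)] $h^2\ge\delta a$;
\item[(ii)] $s^2\ge\delta h^2$;
\item[(iii)] $\nu$ is supported on $[(1-\eta)h,\infty)$, where $\eta=h^2/(8\sqrt\delta\,a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $h=0$, then $\nu$ is the point mass at $0$ and $\err(\nu)=0$. Assume $h>0$. Throughout, $t\in[a,b]$.

\medskip\noindent\emph{Case (i).}
Let $y\ge h^2$, $x_0=\sqrt{a/y}$ and $x=\sqrt{t/y}$. Then $x^2-x_0^2\le1$, so \eqref{eq:mills} gives $S(x_0)\le\sqrt{(1+\delta)e}\,S(x)\le2S(x)$. Hence
\[
  \beta(x_0)\le\beta(x)+x^2\bigl(S(x_0)-S(x)\bigr)\le\beta(x)+x^2S(x).
\]
As $\beta\le1$ and $\sqrt y\le y/h$, it follows that
\[
  \frac d{dy}f_a(\sqrt y)=\beta(x_0)\le\kappa_t(\sqrt y)\le\kappa_t(y/h).
\]
Lemma~\ref{lem:moment} now gives $\nu(f_t)-f_t(h)\ge f_a(\rho)-f_a(h)$. On the other hand,
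\[
  \psi_t(\mu)-f_t(h)=\int_t^\infty\Bigl[\PP\bigl((hZ+\mu)^2>y\bigr)-\PP(h^2Z^2>y)\Bigr]dy
  \le\psi_a(\mu)-f_a(h),
\]
because the integrand is nonnegative by \eqref{eq:anderson}. Subtracting, we find $\psi_t(sG)-\nu(f_t)\le\psi_a(sG)-f_a(\rho)$ for all $t$. The right side has mean zero.

\medskip\noindent\emph{Case (ii).}
By (i), we may assume $h^2<\delta a$. At $\sigma=(1+\delta)h$ we then have $x=\sqrt b/\sigma>50$, so $\beta(x)+x^2S(x)<1$. Thus $(1+\delta)h<\sigma_*\coloneqq\sigma_*(b)$. Let
\[
  R(y)=f_b(h)+\int_{h^2}^y\kappa_b(y'/h)\,dy' .
\]
For $(1+\delta)h^2\le y\le h\sigma_*$,
\[
  R(y)=\frac{h^2}y\,f_b(y/h)=\E\Bigl(yZ^2-\frac{bh^2}y\Bigr)_+\ge f_a(\sqrt y).
\]
For $y>h\sigma_*$, the derivative of $R$ is $1$ and that of $f_a(\sqrt y)$ is at most $1$, so $R(y)\ge f_a(\sqrt y)$ persists. Since $\rho^2\ge(1+\delta)h^2$, Lemma~\ref{lem:moment} gives $\nu(f_b)\ge R(\rho^2)\ge f_a(\rho)$. Now apply \eqref{eq:crude}.

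\medskip\noindent\emph{Case (iii).}
We may assume that (i) and (ii) fail. Dilating $\nu$ by $c$ and multiplying $a,b$ by $c^2$ multiplies $\err(\nu)$ by $c^2$, so we may also assume $h=1$. Put $w=\delta a$ and $A=8\sqrt\delta\,a$. Then
\[
  w>1,\qquad a>10^4,\qquad s^2<\delta,\qquad 800<A\le a/12,
\]
and $\nu$ is supported on $[1-1/A,\infty)$. We will show that
\begin{equation}
\label{eq:cosh}
  \psi_t(\mu)\le f_t(1)\cosh(2\sqrt a\,\mu)
  \qquad\text{and}\qquad
  \nu(f_t)\ge f_t(1)\cosh(As).
\end{equation}
Both proofs use the following consequence of \eqref{eq:mills} and \eqref{eq:fsize}:
\begin{equation}
\label{eq:fone}
  \frac{4\varphi(\sqrt t)}{\sqrt t\,(1+1/t)^2}\le f_t(1)\le\frac{4\varphi(\sqrt t)}{\sqrt t}.
\end{equation}

For the first bound, write $\psi_t(\mu)=k(\mu)+k(-\mu)$, where $k(\mu)=\int_{\sqrt t}^\infty(x^2-t)\varphi(x-\mu)\,dx$. The function $k$ is a convolution of two log-concave functions, so it is log-concave. Hence $k(\mu)\le k(0)e^{\mu k'(0)/k(0)}$. Here $k(0)=f_t(1)/2$ and $k'(0)=2\varphi(\sqrt t)$. By \eqref{eq:fone}, $0<k'(0)/k(0)\le\sqrt t\,(1+1/t)^2\le2\sqrt a$. This proves the first bound.

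For the second, let $\zeta\ge-1/A$ and $\bar\zeta=\min(|\zeta|,1)$, and set
\[
  B(\zeta)\coloneqq\frac{f_t(1+\zeta)-f_t(1)-f_t'(1)\zeta}{f_t(1)}
  =\zeta^2\int_0^1(1-\theta)\,\frac{f_t''(1+\theta\zeta)}{f_t(1)}\,d\theta .
\]
By \eqref{eq:derivatives} and \eqref{eq:fone},
\begin{equation}
\label{eq:ratio}
  \frac{f_t''(\sigma)}{f_t(1)}\ge\frac{t^2}{\sigma^3}\exp\Bigl(\frac t2\bigl(1-\sigma^{-2}\bigr)\Bigr).
\end{equation}
We claim that $B(\zeta)\ge\frac12A^2\zeta^2e^{A\bar\zeta}$.
\begin{itemize}
\item Suppose $\zeta\ge0$, and let $\sigma_0=1+\bar\zeta/2\le3/2$. Since $\sqrt t/\sigma_0>60$, we have $f_t''(\sigma_0)<2$. So \eqref{eq:unimodal} gives $f_t''(1+\theta\zeta)\ge f_t''(\sigma_0)$ for $\theta\ge1/2$. Using $\sigma_0^3\le4$ and $1-\sigma_0^{-2}\ge\sigma_0-1$ in \eqref{eq:ratio}, we get $B(\zeta)\ge\frac1{32}a^2\zeta^2e^{a\bar\zeta/4}$. This suffices because $A\le a/4$.
\item Suppose $\zeta<0$. For $\theta\le A/t$, the point $1+\theta\zeta$ lies in $[1-1/t,1]$, where the right side of \eqref{eq:ratio} is at least $t^2/3$. So $B(\zeta)\ge\zeta^2\cdot\frac A{2t}\cdot\frac{t^2}3\ge2A^2\zeta^2$. This suffices because $e^{A\bar\zeta}\le e$.
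\end{itemize}
Let $\Upsilon(y)=\cosh(A\sqrt y)-1$ on $[0,1]$, continued along its tangent for $y>1$. This function is convex and vanishes at $0$, so
\[
  \Upsilon(\zeta^2)\le\zeta^2\,\Upsilon'(\zeta^2)
  =\frac{A^2\zeta^2}2\cdot\frac{\sinh(A\bar\zeta)}{A\bar\zeta}\le B(\zeta).
\]
Under $\nu$, the variable $\zeta=\sigma-1$ has mean $0$ and second moment $s^2<1$. Jensen's inequality gives $\nu(f_t)/f_t(1)\ge1+\Upsilon(s^2)=\cosh(As)$. This completes the proof of \eqref{eq:cosh}.

Now set $z=2\sqrt a\,s$ and $L=4\sqrt w$. Then $As=zL$, $L>4$ and $0\le z\le L/2$. By \eqref{eq:mills}, $S(\sqrt y)\le e^wS(\sqrt{y+w})$ for $y\ge a$. Integrating over $y$ shows that $f_b(1)\le f_t(1)\le e^wf_b(1)$. Treating $|G|\le L$ and $|G|>L$ separately, we deduce from \eqref{eq:cosh} that, for all $t$,
\[
  \frac{\psi_t(sG)-\nu(f_t)}{f_b(1)}
  \le\cosh(zG)-\cosh(zL)+e^w\bigl(\cosh(zG)-1\bigr)\one_{|G|>L}.
\]
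Bound the indicator by $e^{(G^2-L^2)/4}$ and take expectations:
\[
  \frac{\err(\nu)}{f_b(1)}
  \le e^{z^2/2}-\cosh(zL)+\sqrt2\,e^{-3w}\bigl(e^{z^2}-1\bigr)
  \le e^{z^2}-\cosh(zL).
\]
The last step uses $\sqrt2e^{-3w}\le\frac12$ and $e^{z^2/2}\le\frac12(1+e^{z^2})$. If $z\le1$, then $e^{z^2}\le1+2z^2\le\cosh(zL)$. If $1\le z\le L/2$, then $e^{z^2}\le\frac12e^{2z^2}\le\cosh(zL)$. In both cases $\err(\nu)\le0$.
\end{proof}

For $\delta$ as in Lemma~\ref{lem:cases}, define
\[
  \epsilon\coloneqq4e^{-1/(8\sqrt\delta)}<1,
  \qquad
  \omega(\sigma)\coloneqq f_a(\sigma)\one_{\sigma^2\le2b}.
\]

\begin{lemma}[Size of a positive error]
\label{lem:positive}
Let $b=(1+\delta)a$ with $0<\delta\le10^{-4}$. If $\nu$ is supported on $[\ell,\infty)$ for some $\ell\ge0$, and $\err(\nu)>0$, then
\[
  \err(\nu)\le2\nu(\omega)
  \qquad\text{and}\qquad
  f_a(\ell)\le\frac\epsilon2\,\nu(\omega).
\]
\end{lemma}

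\begin{proof}
All three conditions of Lemma~\ref{lem:cases} fail. The failure of (i) and (ii) gives $0<\rho^2<(1+\delta)\delta a$, so $\beta(\sqrt a/\rho)\le1/4$. Let $\sigma\sim\nu$ be independent of $Z$. Then
\[
  f_a(\rho)=\E\bigl[(\sigma^2Z^2-a)\one_{\rho^2Z^2>a}\bigr]
  \le\nu(\omega)+\tfrac14\E\bigl[\sigma^2\one_{\sigma^2>2b}\bigr]
  \le\nu(\omega)+\tfrac12\nu(f_b),
\]
since $f_b(\sigma)\ge\sigma^2-b\ge\sigma^2/2$ when $\sigma^2>2b$. By \eqref{eq:crude}, $\nu(f_b)<f_a(\rho)$. Hence $\err(\nu)\le f_a(\rho)\le2\nu(\omega)$.

For the second bound, assume $\ell>0$. The failure of (iii) gives $\ell<(1-\eta)h$, so $\ell^{-2}-h^{-2}\ge2\eta/h^2=1/(4\sqrt\delta\,a)$. By \eqref{eq:mills}, $S(\sqrt y/\ell)\le\frac\epsilon4S(\sqrt y/h)$ for all $y\ge a$. Integrating over $y$ gives $f_a(\ell)\le\frac\epsilon4f_a(h)\le\frac\epsilon4f_a(\rho)\le\frac\epsilon2\nu(\omega)$.
\end{proof}

\subsection{Raising the spectrum}
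\label{sec:raise}

By Lemma~\ref{lem:positive}, a positive error requires a spectral measure whose support reaches far down. We now lift the lower end of every spectral measure at once. The cost is at most that of adding $p$ small eigenvalues.

\begin{lemma}[The window relaxation nearly dominates every basis]
\label{lem:window}
Let $a>0$ and $b=(1+\delta)a$ with $0<\delta\le10^{-4}$. Then
\[
  \OPT_d(\Sigma)\le\W_{a,b}(\lambda)+5\epsilon D,
  \qquad\text{where}\quad
  D\coloneqq\sum_{i:\lambda_i\le2b}f_a(\sqrt{\lambda_i}).
\]
\end{lemma}

\begin{proof}
Fix $V\in O(p)$ and let $H=(V^\top\Sigma V)^{1/2}$, so that $V^\top g$ has the law of $H\mathbf Z$. Its spectral measures satisfy $\sum_j\nu_j(\omega)=\trace\omega(H)=D$. Since $f_a$ increases continuously from $0$ and $\omega\le f_a(\sqrt{2b})$, we can choose $\ell_j\in[0,\sqrt{2b}]$ with
\[
  f_a(\ell_j)=\epsilon\,\nu_j(\omega).
\]
Then $\sum_jf_a(\ell_j)=\epsilon D$.

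For $y\ge0$, let $E_y$ be the span of the eigenvectors of $H$ with eigenvalue greater than $y$. With $e_1,\dots,e_p$ the standard basis, put
\[
  E_y'=E_y+\operatorname{span}\{e_j:\ell_j>y\},
\]
and let $P_y$ and $P_y'$ be the orthogonal projections onto $E_y$ and $E'_y$. The family $E_y'$ is decreasing, piecewise constant, right-continuous and eventually zero. Therefore $H'=\int_0^\infty P_y'\,dy$ is positive semidefinite, and its eigenvectors with eigenvalue greater than $y$ span $E_y'$. Let $\lambda'$ be the eigenvalues of $(H')^2$, and let $\nu_j'$ be the spectral measures of $H'$. By construction,
\begin{equation}
\label{eq:raise}
  P_y\preceq P_y',\qquad\dim E_y'\le\dim E_y+\#\{j:\ell_j>y\}.
\end{equation}
If $\phi$ is non-decreasing and continuously differentiable with $\phi(0)=0$, then $\phi(H')=\int_0^\infty\phi'(y)P_y'\,dy$, and likewise for $H$. So \eqref{eq:raise} implies
\begin{equation}
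\label{eq:monotone}
  \phi(H)\preceq\phi(H'),\qquad\trace\phi(H')\le\trace\phi(H)+\sum_j\phi(\ell_j).
\end{equation}

We make three comparisons. First, $H^2\preceq(H')^2$, so $H'\mathbf Z$ has the law of $H\mathbf Z$ plus an independent centered Gaussian vector. The map $x\mapsto\Top_d(x^2)$ is a maximum of convex functions. Jensen's inequality and Lemma~\ref{lem:reduction} give
\begin{equation}
\label{eq:first}
  \E\Top_d\bigl((H\mathbf Z)^2\bigr)\le\E\Top_d\bigl((H'\mathbf Z)^2\bigr)
  \le\W_{a,b}(\lambda')+\sum_j\err(\nu_j').
\end{equation}

Second, by \eqref{eq:raise}, the $i$th largest entry of $\lambda'$ is at most the $i$th largest entry of the list $(\lambda_1,\dots,\lambda_p,\ell_1^2,\dots,\ell_p^2)$. The functional $\W_{a,b}$ is symmetric and non-decreasing in each entry. Since $0\le\partial_jF\le1$, appending an entry $\ell^2$ raises it by an amount between $0$ and $f_a(\ell)$. Hence
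\begin{equation}
\label{eq:second}
  \W_{a,b}(\lambda')\le\W_{a,b}(\lambda)+\epsilon D.
\end{equation}

Third, $E_y'=E_y$ for $y\ge\sqrt{2b}$, so $\nu_j'$ and $\nu_j$ agree on $(\sqrt{2b},\infty)$. Thus
\[
  D_j\coloneqq\nu_j'(\omega)-\nu_j(\omega)=\bigl(f_a(H')-f_a(H)\bigr)_{jj}.
\]
By \eqref{eq:monotone}, $D_j\ge0$ and $\sum_jD_j\le\epsilon D$. Also $e_j\in E_y'$ for $y<\ell_j$, so $\nu_j'$ is supported on $[\ell_j,\infty)$. Suppose $\err(\nu_j')>0$. Lemma~\ref{lem:positive} gives $\epsilon\nu_j(\omega)=f_a(\ell_j)\le\frac\epsilon2\nu_j'(\omega)$, which means $\nu_j'(\omega)\le2D_j$. The same lemma then gives $\err(\nu_j')\le4D_j$. Therefore $\sum_j\err(\nu_j')\le4\epsilon D$.

Combine this with \eqref{eq:first} and \eqref{eq:second}, and take the supremum over $V$.
\end{proof}

\subsection{Gaussian layers outside the window}
\label{sec:outside}

The remaining estimates involve only independent coordinates. In this subsection, $r>d$.

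\begin{lemma}[Loss of the window relaxation]
\label{lem:tails}
If $0<a\le\tau\le b$, then
\[
  \W_{a,b}(\lambda)-\KL_d(\Sigma)\le a\,\E(d-N_a)_++10b\,\E(N_b-d)_+ .
\]
\end{lemma}

\begin{proof}
The left side equals $\int_0^a\E(d-N_t)_+\,dt+\int_b^\infty\E(N_t-d)_+\,dt$. Since $N_t$ is non-increasing in $t$, the first integral is at most $a\,\E(d-N_a)_+$.

The function $S$ is log-concave on $[0,\infty)$ with $S(0)=1$, so $q_i(n^2b)\le q_i(b)^n$ for integers $n\ge1$. Thus $N_{n^2b}$ is stochastically dominated by the size of the intersection of $n$ independent copies of the set $\{i:\lambda_iZ_i^2>b\}$. It is therefore dominated by the minimum of $n$ independent copies of $N_b$. By \eqref{eq:median},
\[
  \E(N_{n^2b}-d)_+\le2^{1-n}\,\E(N_b-d)_+ .
\]
Split the second integral at the points $n^2b$ and use $\sum_{n\ge1}(2n+1)2^{1-n}=10$.
\end{proof}

\begin{lemma}[Small variance forces large energy]
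\label{lem:energy}
We have $\KL_d(\Sigma)\ge\tau d^3/(128v^2)$.
\end{lemma}

\begin{proof}
Write $q_i=q_i(\tau)$. Since $N_\tau$ has mean $d$ and variance $v\le d$,
\begin{equation}
\label{eq:deviation}
  \E(d-N_\tau)_+=\E(N_\tau-d)_+\le\sqrt v/2\le d/2 .
\end{equation}
Hence $\KL_d(\Sigma)\ge\tau\,\E\min(d,N_\tau)\ge\tau d/2$. This suffices if $v\ge d/4$.

Suppose $v<d/4$. The $q_i$ that are at most $1/2$ sum to at most $2v<d/2$. So $q_i>1/2$ for all $i\le n\coloneqq\lceil d/2\rceil$. For such $i$, we have $x_i\coloneqq\sqrt{\tau/\lambda_i}<0.7$, and so $1-q_i\ge2\varphi(0.7)x_i\ge x_i/2$. It follows that $x_i\le4q_i(1-q_i)$ and $\sum_{i\le n}x_i\le4v$. By convexity of $x^{-2}$,
\[
  \KL_d(\Sigma)\ge\sum_{i\le n}\lambda_i=\tau\sum_{i\le n}x_i^{-2}
  \ge\frac{\tau n^3}{(4v)^2}\ge\frac{\tau d^3}{128v^2}.\qedhere
\]
\end{proof}

\subsection{Proof of the theorem and optimality of the exponent}

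\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $r\le d$, then $\KL_d(\Sigma)=\trace\Sigma\ge\OPT_d(\Sigma)$ and there is nothing to prove. Let $r>d$. The two inequalities in \eqref{eq:two} give
\[
  \frac{\OPT_d(\Sigma)}{\KL_d(\Sigma)}-1\le\frac{128\,C_0\,v^2e^{-v^{1/5}/40}}{d^3},
\]
and the numerator is bounded over $v>0$. The second inequality in \eqref{eq:two} is Lemma~\ref{lem:energy}, so it remains to prove the first.

Suppose $v\le10^{14}$. Take $a=b=\tau$ in \eqref{eq:gjl} and Lemma~\ref{lem:tails}. With \eqref{eq:deviation}, this gives $\OPT_d(\Sigma)-\KL_d(\Sigma)\le6\tau\sqrt v$, which is enough when $C_0$ is large.

Suppose $v>10^{14}$, and let $\Delta=v^{3/5}\le v/2$. Since $v\le\min(d,r-d)$, there are levels $0<a<\tau<b$ with
\[
  m(a)=d+\Delta,\qquad m(b)=d-\Delta .
\]
For $t\in[a,b]$ we have $|v(t)-v|\le\sum_i|q_i(t)-q_i(\tau)|=|m(t)-d|\le\Delta$. Hence $v/2\le v(t)\le3v/2$ on the window.

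\emph{Width of the window.} For $\lambda_i>0$ and $x=\sqrt{t/\lambda_i}$, the bounds $S(x)\le e^{-x^2/2}$ and $1-S(x)\le2\varphi(0)x$ give
\[
  -tq_i'(t)=x\varphi(x)\ge\tfrac12q_i(t)\bigl(1-q_i(t)\bigr).
\]
So $-tm'(t)\ge v/4$ on $[a,b]$, and integration yields $\log(b/a)\le8\Delta/v=8v^{-2/5}$. Thus
\[
  \delta\coloneqq b/a-1\le16v^{-2/5}\le10^{-4}.
\]
Lemma~\ref{lem:window} therefore applies, with $\epsilon\le4e^{-v^{1/5}/32}$.

\emph{Size of $D$.} If $0<\lambda_i\le2b$, then $f_a(\sqrt{\lambda_i})\le4bq_i(a)$ by \eqref{eq:fsize}. Also $1-q_i(a)\ge\PP(|Z|\le1/2)\ge1/3$. Hence $D\le12b\,v(a)\le18bv$.

\emph{Loss outside the window.} For $0<\theta\le1$, we have $y_+\le e^{\theta y}/\theta$ and $\E e^{\pm\theta(N_t-m(t))}\le e^{\theta^2v(t)}$. Taking $\theta=\Delta/(3v)$ shows that each of $\E(d-N_a)_+$ and $\E(N_b-d)_+$ is at most
\[
  \theta^{-1}e^{-\theta\Delta+3\theta^2v/2}=3v^{2/5}e^{-v^{1/5}/6}.
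\]

Since $a<b\le2\tau$, Lemmas~\ref{lem:window} and~\ref{lem:tails} now give
\[
  \OPT_d(\Sigma)-\KL_d(\Sigma)\le2\tau\Bigl(33\,v^{2/5}e^{-v^{1/5}/6}+360\,v\,e^{-v^{1/5}/32}\Bigr).
\]
This is at most $C_0\tau e^{-v^{1/5}/40}$ for an absolute constant $C_0$.
\end{proof}

To prove Theorem~\ref{thm:sharp}, we pad a counterexample with $n$ coordinates that are almost always retained. Variances of order $n^2$ suffice, because the smallest of $n$ squared standard Gaussians has order $n^{-2}$. The same scale appears in an example of \citet[Section~7]{LitvakTikhomirov2018}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Suppose $\gamma\coloneqq\OPT_{d_0}(\Sigma_0)-\KL_{d_0}(\Sigma_0)>0$. Let $Y$ be the vector of squared Karhunen--Lo\`eve coordinates of a sample from $N(0,\Sigma_0)$, independent of the $Z_i$, and let $T=\sum_iY_i$. For $n\ge1$, set
\[
  d=d_0+n,\qquad L=\frac{2n\,\E T^{3/2}}{\gamma},\qquad\Sigma=L^2I_n\oplus\Sigma_0 .
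\]
Using block-diagonal bases and always keeping the first $n$ coordinates shows that $\OPT_d(\Sigma)\ge nL^2+\OPT_{d_0}(\Sigma_0)$. In the Karhunen--Lo\`eve basis,
\[
  \Top_d(L^2Z_1^2,\dots,L^2Z_n^2,Y)
  \le\sum_{i\le n}L^2Z_i^2+\Top_{d_0}(Y)+T\sum_{i\le n}\one_{L^2Z_i^2<T}.
\]
Indeed, equality holds when all the indicators vanish, and otherwise the right side is at least the total energy. Since $\PP(L^2Z_i^2<T\mid T)\le\sqrt T/L$, we obtain
\[
  \KL_d(\Sigma)\le nL^2+\KL_{d_0}(\Sigma_0)+\gamma/2\le\OPT_d(\Sigma)-\gamma/2 .
\]
Therefore
\[
  \alpha_d-1\ge\frac{\gamma/2}{\trace\Sigma}=\frac{\gamma}{2(nL^2+\trace\Sigma_0)}\ge\frac c{d^3},
\]
where $c>0$ depends only on $\Sigma_0$ and $d_0$. If the conjecture holds instead, then $\alpha_d=1$ for all $d$. This proves the stated equivalence.
\end{proof}

\paragraph{Quantitative interpretation.}
The threshold relaxation of \citet{GaoJiLiu2026} is
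\[
  \inf_{a>0}\W_{a,a}(\lambda)=\int_0^\infty\min(d,m(t))\,dt .
\]
For $\Sigma=I_{2d}$, the level $\tau$ is the median of $Z^2$, and $N_\tau$ is binomial with parameters $2d$ and $1/2$. The nonnegative function $\min(d,m(t))-F(q(t))$ has order $\sqrt d$ at $\tau$ and is $O(d)$-Lipschitz near $\tau$. Its integral is therefore $\Omega(1)$, while $\KL_d(\Sigma)\le2d$. So that relaxation loses a factor $1+\Omega(1/d)$ on an instance where all bases are equally good. Widening the threshold to a window removes all but a superpolynomially small part of this loss. By \eqref{eq:two}, a relative gain of order $d^{-3}$ can occur only when $v$ stays bounded.

\end{document}
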